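# A SHARP THRESHOLD FOR RECOGNIZING RANDOM RANK FACETS BY REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas's reduction method proves that an inequality is facet defining by merging blocks of variables, $r$ at a time. We determine, up to a constant factor, how large $r$ must be for the rank inequality of an independence system on $n$ elements generated by random $k$-sets. Here $k\ge3$ and a small $\delta>0$ are fixed, the expected number $M$ of sets is at least $n^{1+\delta}$, and the results hold with probability tending to 1. For an explicit constant $c_k$, steps with $r=2$ suffice if $M\ge(1+\delta)c_kn^{k/2}$. If $M\le(1-\delta)c_kn^{k/2}$, the inequality still defines a facet, but the least sufficient $r$ has order $(n^{k-1}/M)^{1/(k-2)}$. Thus $r$ jumps from order $\sqrt n$ to 2. If each step must reuse a point of the preceding one, as in Balas's procedure, the same formula holds up to $M=n^{k-1-\delta}$. We give applications to vertex packing and set covering.

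## 1. Introduction

Let $P\subset\mathbf R^n$ be a 0-1 polytope, let $N:=\{1,\dots,n\}$, and suppose that
$$\sum(x_j:j\in N)\le k \tag{1}$$
is valid for $P$, where $k$ is a positive integer. Let $F$ be the face defined by (1). We identify the 0-1 vectors in $F$ with $k$-subsets of $N$ and call them *points*. The members of a partition $\pi$ of $N$ are its *blocks*. The $\pi$-*pattern* of a point $x$ is the vector $(|x\cap B|:B\in\pi)$.

Suppose that $r\ge2$ points have linearly independent patterns which agree outside a set of $r$ blocks. Replacing these blocks by their union is an *$r$-reduction*, or a *step of size $r$*. In particular, a 2-reduction requires two points whose patterns differ in exactly two blocks. Balas (1997) introduced these operations, for general coefficients. He showed that if $P$ is full dimensional, then $F$ is a facet exactly when reductions lead from the *trivial* partition into singletons to the *improper* partition $\{N\}$.

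Let $r(F)$ be the least $h$ such that steps of size at most $h$ achieve this. The procedure that Balas states has a further requirement: each step after the first must use the last point of the preceding step. We call such a sequence of steps *anchored*, and write $r^*(F)$ for the corresponding minimum over all starting points and all later choices. Clearly $r(F)\le r^*(F)$.

The method is attractive when the steps are small. A facet with only $n$ points may need a step of size $n$ (Example 1). We ask how many points a typical facet must have before small steps suffice, and how much is gained by allowing $r>2$.

Reductions depend only on the family of points, so we choose that family at random. Fix $k\ge3$ and $0<\delta<1/2$. Let $\mathcal B$ contain each $k$-subset of $N$ independently with probability $p$, and let $P$ be the convex hull of the incidence vectors of all subsets of members of $\mathcal B$. Then (1) is the rank inequality of an independence system, and its points are the members of $\mathcal B$. Put
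$$M:=p\binom nk,\qquad c_k:=\sqrt{\frac{(k-1)^{k-1}}{k^{k+1}\,k!}},\qquad \rho:=(np)^{-1/(k-2)}.$$
Thus $\rho$ has order $(n^{k-1}/M)^{1/(k-2)}$. We prove that the following hold asymptotically almost surely (a.a.s.), that is, with probability tending to 1 as $n\to\infty$:
$$
\begin{aligned}
r(F)&=2 &&\text{if } M\ge(1+\delta)c_kn^{k/2},\\
r(F)&=\Theta(\rho) &&\text{if } n^{1+\delta}\le M\le(1-\delta)c_kn^{k/2},\\
r^*(F)&=\Theta(\rho) &&\text{if } n^{1+\delta}\le M\le n^{k-1-\delta}.
\end{aligned}
$$
In all three ranges $F$ is a.a.s. a facet.

When $M$ has order $n^{k/2}$, the quantity $\rho$ has order $\sqrt n$. Hence allowing all steps of size $o(\sqrt n)$ does not lower the threshold for 2-reduction, even by a constant factor. We also show that the condition of Sassano (1989), the set covering analog of the critical edge condition of Chvátal (1975), needs more points than 2-reduction by a factor of order $\sqrt{\log n}$. Contrary to a claim in Balas (1997), that condition does not imply that the anchored 2-reduction procedure succeeds.

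We know of no published lower bound on the size of the steps. The closest work concerns other random processes. Antoniuk, Łuczak and Świątkowski (2014) showed that a random group with $n$ generators and $Cn^{3/2}$ relators of length three is a.a.s. trivial when $C$ is large. They equate generators that complete the same word, which corresponds to one round of 2-reductions for $k=3$. Thresholds governed, like ours, by Fuss–Catalan numbers were found by Lubetzky and Peled (2023) for stacked triangulations, and by Bartha, Kolesnik, Kronenberg and Peled (2025) for graph bootstrap percolation. Other borrowed ideas are credited where they occur.

Section 2 collects some basic facts. Sections 3, 4 and 5 treat 2-reduction, $r$-reduction and anchored reduction. Sections 6 and 7 turn to vertex packing and set covering.

## 2. Valid partitions

A partition is *valid* if it arises from the trivial one by reductions.

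**Lemma 1.** (i) *If the improper partition is valid, then the points affinely span the hyperplane $\sum x_j=k$.*

(ii) *If a partition $\sigma$ admits no step of size at most $h$, then every partition obtained from the trivial one by such steps refines $\sigma$.*

*Proof.* All patterns have coordinate sum $k$, so linear and affine independence coincide for them. In a step that merges a set $R$ of blocks, the differences of the patterns therefore span all vectors supported on $R$ with sum zero.

(i) Suppose that $wx$ has the same value at all points $x$. By the preceding observation and induction, $w$ is constant on each block of a valid partition. Hence $w$ is constant on $N$.

(ii) Suppose that $\pi$ refines $\sigma$ and a step merges a set $R$ of at most $h$ blocks of $\pi$. Let $R'$ be the set of blocks of $\sigma$ that contain them. The differences of the $\sigma$-patterns of the points used span exactly the vectors supported on $R'$ with sum zero. If $|R'|\ge2$, some $|R'|$ of these points give a reduction of $\sigma$. Thus $|R'|=1$, and the new partition refines $\sigma$. □

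In our model $0\in P$, so the conclusion of (i) makes $F$ a facet.

**Example 1.** Let the points be the triples $\{i,i+1,i+3\}$ modulo $n\ge7$. They are linearly independent, since $1+z+z^3$ has no root of modulus 1. Consider a first step, which merges a set $R$ of $r$ elements. Its $r$ triples agree outside $R$, and any two share at most one element. A common element outside $R$ would force $|R|\ge2r$, so they all lie in $R$. Each element is in exactly three triples, so every triple meeting $R$ lies in $R$. Hence $R=N$ and $r(F)=n$.

We return to the random model. Constants depend only on $k$ and $\delta$, and $n$ is assumed large. We write
$$\lambda:=\frac{n^kp^2}{(k-1)!},\qquad \lambda_k:=\frac{(k-1)^{k-1}}{k^k},\qquad \gamma:=\frac\delta k .$$
Then $\lambda/\lambda_k\sim (M/(c_kn^{k/2}))^2$, and
$$n^{1+\delta}\le M\le n^{k-1-\delta}\quad\text{implies}\quad n^\gamma\le\rho\le n^{1-\gamma}. \tag{2}$$
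If $p_1+p_2+p_3\le p$, we may assume that $\mathcal B$ contains three independent random families $\mathcal B_1,\mathcal B_2,\mathcal B_3$ with these probabilities.

We use the inequalities of Harris and Janson in the following form (see Janson, Łuczak and Ruciński (2000)). Let $\mathcal Q$ be a collection of unordered pairs of distinct $k$-sets, with each $k$-set in at most $d$ pairs. Then
$$(1-p^2)^{|\mathcal Q|}\le\Pr(\mathcal B\text{ contains no pair of }\mathcal Q)\le\exp\bigl(-|\mathcal Q|p^2(1-dp)\bigr). \tag{3}$$

**Lemma 2.** *Let $|Y|\ge n/4$, and let $\mathcal B_3$ be independent of $Y$, with $p_3n^{k-1}\ge n^{\delta/2}$. A.a.s. every $z\in N$ lies in a point $x^z\in\mathcal B_3$ whose other elements are in $Y$. In that case, any partition with a block containing $Y$ can be taken to $\{N\}$ by anchored 2-reductions, starting from any point inside that block.*

*Proof.* The failure probability is at most $n\exp(-\Omega(n^{\delta/2}))$. The block contains a point, namely $x^z$ for $z\in Y$. For $z$ outside the block, $x^z$ and any point inside the block give a 2-reduction that absorbs the block of $z$. Afterwards $x^z$ lies inside the enlarged block. □

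## 3. 2-reduction

Suppose that a partition admits no 2-reduction, and write $a\equiv b$ if $a$ and $b$ share a block. For any two points $\{u,a_2,\dots,a_k\}$ and $\{u',b_2,\dots,b_k\}$,
$$a_i\equiv b_i\ \ (i=2,\dots,k)\quad\text{implies}\quad u\equiv u'. \tag{4}$$

Iterating (4) leads to the following hypergraphs. A *chain of size 0* from $u$ to $u$ is the single element $u$. To form a *chain of size $m\ge1$* from $u$ to $v$, take $k$ element-disjoint chains of total size $m-1$ that avoid $u$. One runs from some $u'$ to $v$, and the others run from $a_i$ to $b_i$, $i=2,\dots,k$. Add the element $u$ and the two sets
$$x=\{u,a_2,\dots,a_k\},\qquad y=\{u',b_2,\dots,b_k\}.$$
If all sets of a chain are points, then (4) gives $u\equiv v$. Chains are dual to the melonic graphs of Bonzom, Gurau, Riello and Rivasseau (2011), and are counted in the same way.

For a hypergraph $J$ whose sets have $k$ elements, put
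$$\varphi(J):=\#\text{elements}-\tfrac k2\,\#\text{sets}=\sum_z\bigl(1-\tfrac12\deg_J z\bigr).$$

**Lemma 3.** *Let $m\ge1$.*

(i) *A chain $H$ of size $m$ has $km+1$ elements and $2m$ sets. Every nonempty subhypergraph $J$ has $\varphi(J)\ge1$. If $J\ne H$ contains both ends, then $\varphi(J)\ge3/2$.*

(ii) *The number of chains of size $m$ on $km+1$ given elements is $(km+1)!\,f_m/((k-1)!)^m$, where*
$$f_m=\frac1{(k-1)m+1}\binom{km}m .$$

*Proof.* (i) Induction gives the two counts and the following facts. The chain is connected, its ends have degree 1, and its other elements have degree 2. Each of its sets lies on a path from $u$ to $v$ in the incidence graph.

Thus all terms of $\varphi(J)$ are nonnegative. If $J$ has no set, then $\varphi(J)\ge1$. Otherwise take such a path through a set of $J$. The element before the first set of $J$ on the path, and the element after the last, have degree 1 in $J$. So again $\varphi(J)\ge1$. If $J$ contains both ends and $\varphi(J)=1$, then each of its elements has the same degree in $J$ as in $H$. Connectivity then gives $J=H$.

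(ii) The decomposition in the definition is unique up to the order of the pairs $(a_i,b_i)$. Indeed, $x$ is the only set containing $u$. Since $k-1\ge2$, the set $y$ is the first one after $x$ that lies on every path from $u$ to $v$. Deleting $x$ and $y$ leaves $u$ and the $k$ smaller chains as components.

Hence the number of chains, multiplied by $((k-1)!)^m/(km+1)!$, satisfies the Fuss–Catalan recurrence
$$f_0=1,\qquad f_m=\sum(f_{m_1}\cdots f_{m_k}:m_1+\dots+m_k=m-1).$$
Its solution is the stated formula. □

**Theorem 4.** *If $M\ge(1+\delta)c_kn^{k/2}$, then a.a.s. $r(F)=2$.*

*Proof.* Additional points do no harm, so we may assume that $\lambda$ is a constant greater than $\lambda_k$. Take $p_1=(1-2\varepsilon)p$ and $p_2=p_3=\varepsilon p$, where $\varepsilon>0$ is so small that $\lambda':=(1-2\varepsilon)^2\lambda>\lambda_k$.

By Lemma 3, the expected number of chains of size $m$ in $\mathcal B_1$ is $(1+o(1))An$, where $A=f_m\lambda'^m$. Since $f_m^{1/m}\to1/\lambda_k$, we can fix $m$ so that $A$ is as large as we wish.

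For each of the finitely many ways in which two such chains can overlap in a hypergraph $J$, the expected number of occurrences is $O(n^{2-\varphi(J)})$. So there are on average $O(n)$ pairs of intersecting chains, and $O(\sqrt n)$ pairs of distinct chains with the same ordered ends. In particular, the number of chains has variance $O(n)$.

Discard the chains that have the same ordered ends as another chain or meet more than $\log n$ others. A.a.s. this removes $o(n)$ chains. The ends of the remaining ones form a set $E$ of at least $An/2$ ordered pairs, with each element in at most $1+\log n$ of them.

Fix $U\subset N$ with $n/3\le|U|\le2n/3$. Let $\mathcal Q$ consist of all pairs of disjoint $k$-sets
$$\{u,a_2,\dots,a_k\},\quad\{u',b_2,\dots,b_k\}\qquad\text{with } u\in U,\ u'\notin U,\ (a_i,b_i)\in E.$$
Then $|\mathcal Q|\ge cA^{k-1}n^{k+1}$, where $c>0$ depends only on $k$. Thus $|\mathcal Q|p_2^2\ge2n$ if $A$ is large enough. Each $k$-set lies in at most $d=O(n\log^{k-1}n)$ pairs, and $dp_2\to0$. By (3), $\mathcal B_2$ contains a pair of $\mathcal Q$ except with probability at most $e^{-n}$. So a.a.s. this holds for all of the at most $2^n$ sets $U$.

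Now perform 2-reductions with the points of $\mathcal B_1\cup\mathcal B_2$ as long as possible. By (4), no union of the resulting blocks has between $n/3$ and $2n/3$ elements. Hence some block has more than $n/3$ elements, and Lemma 2 completes the proof. □

## 4. r-reduction

Throughout this section $n^{1+\delta}\le M\le(1-\delta)c_kn^{k/2}$. Thus $\lambda\le(1-\delta)\lambda_k$ and $np=O(n^{-(k-2)/2})$. Fix $0<\varepsilon<1/2$ such that
$$\theta:=(1-\delta)(1-\varepsilon)^{-2k}<1 .$$
Starting from the trivial partition, perform 2-reductions by any fixed rule as long as possible, and call the result $\sigma$. We will show that $\sigma$ has small blocks and admits no step of size at most $c\rho$.

We keep track of the reductions in a forest $\Phi$ on $N$, like the proof forest of Nieuwenhuis and Oliveras (2005). Suppose that points $x,y$ merge blocks $B,B'$, where $|x\cap B|>|y\cap B|$. Choose a bijection from $x$ to $y$ that preserves the blocks of the new partition. It takes some $u\in B$ to some $u'\in B'$. Add the edge $uu'$ to $\Phi$. Call $x,y$ the *points of this edge*, and call the other $k-1$ matched pairs its *premises*.

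The two elements of a premise are joined by a path, possibly of length zero, that uses only $uu'$ and earlier edges. At the end, the components of $\Phi$ are the blocks of $\sigma$.

A set of edges is *closed* if, with each edge, it contains the paths of all its premises. Unions and intersections of closed sets are closed. Consider a list $z_1,\dots,z_t$ of elements, called *roots*, with repetitions allowed. Its *witness* $W$ is the smallest closed set that connects any two roots in the same block of $\sigma$. The components of $(N,W)$ form a partition that refines $\sigma$. We call patterns with respect to it $W$-patterns. The two points of an edge of $W$ have the same $W$-pattern.

The list has *type* $(t,r,b,m)$ if

- the roots meet exactly $b$ blocks of $\sigma$, and $|W|=m$;
- the first $kr$ roots, read in consecutive groups of $k$, form $r$ points with distinct $\sigma$-patterns.

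We call these the *root points*. For $r=0$ the second condition is void.

**Lemma 5.** *Let $v:=t+km$, and suppose that $1\le K\le n^{1/(4k)}$ and $vK\le n/\log n$. The expected number of lists of type $(t,r,b,m)$ whose witness has no component with more than $K$ elements is at most*
$$8^t\,n^b\,v^{t-b}\,p^r\,\theta^m .$$

*Proof.* We encode each list and its witness by a record, bound the probability that a given record occurs, and sum over records.

*The record.* We explore $W$ so that the explored part of each component is empty or a tree. In the latter case the component is *visited*. To *attach* an element $a$ of a visited component is to add the path of $W$ from the explored tree to $a$. We record the first element of this path and the sequence of its new elements, which may be empty.

First treat the roots in order. Attach a root if its component is visited. Otherwise record it as a new explored element. Put the $r$ root points on a list $\mathcal L$.

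Next treat the explored edges in the order in which they were added. Let $uu'$ be the next edge, with $u'$ the end explored later. Name its points $x,y$ so that the bijection takes $u\in x$ to $u'\in y$. Order its premises $(a_i,b_i)\in x\times y$ arbitrarily, and do the following.

1. If a member of $\mathcal L$ has the same $W$-pattern as $x$, call the edge *old* and record the first such member. Otherwise call it *new*.
2. For each premise in turn, attach $a_i$ and then $b_i$ if their component is visited. Otherwise add and record the path from $a_i$ to $b_i$.
3. Put $x$ on $\mathcal L$.

The record also says which alternative occurred at each stage. At the end the explored edges form a closed set that makes the required connections between roots, so they are all of $W$. At most $b+km\le v$ elements are explored.

The record determines the roots, the points of each edge and the order of its premises. So each list has at least $((k-1)!)^m$ records, and different lists have different records. Call a record *feasible* if, for some family $\mathcal B$, it comes from a list of the kind counted in the lemma.

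*The points of a record.* Regard each edge of $\Phi$ as a link between its two points. These links form a forest. Indeed, just before a reduction its two points have different patterns, whereas points connected by earlier links have equal patterns.

Hence $q\ge1$ edges with a common $W$-pattern involve at least $q+1$ points. If a root point has that pattern, all $q$ edges are old. Otherwise exactly one is new. The root points have distinct $W$-patterns. Therefore a feasible record with $m'$ new and $m''$ old edges names at least $r+2m'+m''$ distinct points. The expectation in the lemma is thus at most
$$\sum_{\text{feasible records}}p^r\Bigl(\frac{p^2}{(k-1)!}\Bigr)^{m'}p^{m''}. \tag{5}$$

*The sum over records.* Consider a random device, unrelated to $\mathcal B$, that tries to write a record. Put $\tau:=1/k$, so that $\tau(1-\tau)^{k-1}=\lambda_k$. The device gives each path length $\ell$ with probability $(1-\tau)\tau^\ell$. It draws each new element uniformly from $N$, and aborts if that element is already explored. We charge a factor $1-\tau$ to each path and $\tau/n$ to each edge. Its other choices are as follows.

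- With probability $1/2$ it attaches a root, starting from a uniformly chosen explored element. Otherwise the root is a new element.
- For each edge it scans the members of $\mathcal L$ that meet the explored tree of the edge. It accepts each with probability $\varepsilon/K$, stopping at the first acceptance. If it accepts none, the edge is new.
- For an old edge it attaches both elements of each premise. Each path starts at a uniform element of the explored trees that meet the accepted point.
- For a premise of a new edge, with probability $1-\varepsilon$ it draws a path from a new element. Otherwise it makes two attachments, the first from a uniform explored element and the second from a uniform element of the same tree.

We bound from below the probability that the device writes a given feasible record. The roots contribute at least $4^{-t}n^{-b}v^{-(t-b)}$.

Each member of $\mathcal L$ meets at most $k$ components, so it is scanned at most $kK$ times. All rejections together contribute at least
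$$(1-\varepsilon/K)^{kK(r+m)}\ge(1-\varepsilon)^{k(r+m)}\ge2^{-t}(1-\varepsilon)^{km}.$$
We charge a further factor $(1-\varepsilon)^k$ from this to each edge.

A premise of a new edge contributes either $(1-\varepsilon)(1-\tau)/n$ or at least $\varepsilon(1-\tau)^2/(vK)$. The second number is the larger, because $vK\le n/\log n$. So a new edge with its premises contributes at least
$$(1-\varepsilon)^k\,\frac\tau n\Bigl(\frac{(1-\varepsilon)(1-\tau)}n\Bigr)^{k-1}\ge\frac{(1-\varepsilon)^{2k}\lambda_k}{n^k}\ge\frac1\theta\cdot\frac{p^2}{(k-1)!}.$$

For an old edge, the recorded point is fully explored, and it meets the components of the edge and of all its premises. These have at most $kK$ elements in all. So the edge with its premises contributes at least
$$(1-\varepsilon)^k\,\frac\tau n\cdot\frac\varepsilon K\Bigl(\frac{1-\tau}{kK}\Bigr)^{2k-2}\ge\frac p\theta,$$
since $K^{2k-1}=o(\sqrt n)$ and $np=O(1/\sqrt n)$.

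Thus each term of (5) is at most $8^tn^bv^{t-b}p^r\theta^m$ times the probability that the device writes that record. These probabilities sum to at most 1. □

Put $L:=\lceil2\log n/\log(1/\theta)\rceil$.

**Lemma 6.** *A.a.s. the witness of every list of $t$ roots has at most $tL$ edges, for all $t$, and every block of $\sigma$ has at most $n^{\gamma/2}$ elements.*

*Proof.* For a path $Q$ of $\Phi$, let $g(Q)$ be the size of the smallest closed set containing it. Following the idea of Aizenman and Lebowitz (1988), we claim that if some path has $g>L$, then some path has $L<g\le2kL$.

Suppose first that some path with $g>L$ consists of edges with $g\le L$. Its shortest initial segment with $g>L$ has $g\le2L$. If there is no such path, let $e$ be the earliest edge with $g(e)>L$. Removing $e$ from the paths of its premises leaves at most $2(k-1)$ paths of earlier edges, and each of them has $g\le L$. So $g(e)\le1+2(k-1)L$. This proves the claim.

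Apply Lemma 5 to the ends of such a path, with $(t,r,b)=(2,0,1)$ and $K=2kL+1$. The probability that one exists is at most
$$\sum_{L<m\le2kL}64\,n\,(2+km)\,\theta^m=o(1).$$
So a.a.s. every path has $g\le L$. Joining each root to the first root of its block now gives the first assertion.

Next take $t=\lceil4/\gamma\rceil$, $r=0$, $b=1$ and $K=tL+1$. Summing Lemma 5 over $m\le tL$ gives $O(n)$. Together with the first assertion and Markov's inequality, this shows that a.a.s. $\sum(|B|^t:B\in\sigma)\le n^2$. The second assertion follows. □

**Theorem 7.** *There is a constant $c>0$ such that if $n^{1+\delta}\le M\le(1-\delta)c_kn^{k/2}$, then a.a.s. $r(F)>c\rho$.*

*Proof.* By Lemmas 1 and 6, it suffices to show that a.a.s. $\sigma$ admits no $r$-reduction with $3\le r\le c\rho$.

The $r$ points of such a reduction all have the same number $j\ge1$ of elements in the merged blocks. If $j=1$, two of them give a 2-reduction of $\sigma$. So $j\ge2$, and together the points meet $b\le r+k-2$ blocks. Ordering the points gives at least $r!$ lists with $t=kr$ roots.

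On the event of Lemma 6, these lists have $m\le krL$, and we may take $K=n^{\gamma/2}$. By (2), the hypotheses of Lemma 5 hold. So the probability that this event occurs and $\sigma$ has an $r$-reduction is at most
$$\frac1{r!}\sum_{b\le r+k-2}\ \sum_{m\le krL}8^{kr}n^bv^{kr-b}p^r\theta^m,\qquad v=k(r+m). \tag{6}$$

Since $v\le n$, we have $n^bv^{kr-b}\le n^{r+k-2}v^{(k-1)r}$. The function $(1+s)^{k-1}\theta^{s/2}$ is bounded for $s\ge0$, say by $C_0$. Taking $s=m/r$ gives
$$v^{(k-1)r}\le C_0^r\,(kr)^{(k-1)r}\theta^{-m/2}.$$
Hence (6) is at most $n^{k-2}(C_1np\,r^{k-2})^r$, for a constant $C_1$ independent of $c$.

Choose $c\le1$ with $C_1c^{k-2}\le1/2$. As $np=\rho^{-(k-2)}$, the sum of these bounds over $3\le r\le c\rho$ is at most
$$n^{k-2}(C_1np)^3\sum_{r\ge3}r^{3k}2^{3-r}=O(n^{-(k-2)/2}).\qquad\square$$

## 5. Anchored reduction

We now determine the order of $r^*(F)$. The upper bound will also show that Theorem 7 is best possible.

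**Theorem 8.** *There is a constant $c>0$ such that if $n^{1+\delta}\le M\le n^{k-1-\delta}$, then a.a.s. $r^*(F)>c\rho$.*

*Proof.* An anchored step of size $r$ introduces $r-1$ points whose patterns differ from the common pattern of the earlier points, and then makes all these patterns equal. So when $v$ distinct points have been used, they have the same pattern and there are $n-v+1$ blocks (compare Lemma 6 and Theorem 7 of Balas (1997)). These points lie in at most $k$ blocks, and hence cover at most $v+k-1$ elements.

If steps of size at most $h=\lfloor c\rho\rfloor$ reach $\{N\}$, then at some stage $h\le v\le2h$. The expected number of families of $v$ points within $v+k-1$ elements is at most
$$\frac{n^{v+k-1}}{v!}\cdot\frac{((2v)^kp)^v}{v!}\le n^{k-1}\bigl(2^ke^2\,np\,v^{k-2}\bigr)^v\le n^{k-1}2^{-v}$$
if $c$ is small. By (2), the sum over $h\le v\le2h$ tends to zero. □

**Theorem 9.** *If $n^{1+\delta}\le M\le n^{k-1-\delta}$, then a.a.s. $\{N\}$ is reached by an anchored sequence consisting of one step of size $O(\rho)$ followed by 2-reductions.*

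*Proof.* We seek a set $R$ of $O(\rho)$ elements that contains $|R|$ linearly independent points. Given a set of elements and some chosen points inside it, a *null vector* is a real vector $w$ on that set whose sum $w(x)$ over each chosen point $x$ is zero.

Take $p_1=p_2=p_3=p/3$. Given $T\subset N$ and a family $\mathcal B_i$, join $u,v\notin T$ if $Q\cup\{u,v\}\in\mathcal B_i$ for some $(k-2)$-set $Q\subset T$. Call $Q$ a *label* of the edge $uv$. The edges appear independently. If $|T|\to\infty$ and $|T|=O(\rho)$, their probability is
$$(1+o(1))\frac{(|T|/\rho)^{k-2}}{3(k-2)!\,n}. \tag{7}$$
Fix $A$ so that the edge probability is at least $12/n$ whenever $|T|\ge A\rho/2$.

*Step 1: a large set with few null vectors.* This step adapts the construction of small contagious sets by Feige, Krivelevich and Reichman (2017). Let $t_i:=2^i\lceil\rho/\log n\rceil$, and let $s$ be the first index with $t_s\ge A\rho$. Then $s=O(\log\log n)$. We construct disjoint sets $T_0,\dots,T_s$ with $|T_i|=t_i$, choosing $T_0$ arbitrarily.

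Let $\Gamma_i$ be the graph defined by $T_i$ and $\mathcal B_1$ on $N\setminus(T_0\cup\dots\cup T_i)$. The $k$-sets examined for $\Gamma_i$ meet $T_i$, and those examined for later graphs do not. So each $\Gamma_i$ has independent edges given the past.

For $i<s$, put
$$\ell_i:=\Bigl\lceil\frac{\gamma\log_2n}{2k(s-i)}\Bigr\rceil .$$
Make $\lfloor n/(4\ell_i)\rfloor$ attempts to grow a path with $\ell_i$ vertices in $\Gamma_i$. Each attempt starts at an unused vertex and repeatedly moves to an unused neighbor. At least $n/2$ vertices are always unused, and their pairs with the current end have not been examined. By (7), each move succeeds with conditional probability at least $2^{-k(s-i)}$. So each attempt succeeds with conditional probability at least $n^{-\gamma/2}$.

By Chernoff's bound, with probability $1-o(1/n)$ the successful paths cover $\Omega(n^{1-\gamma/2})$ vertices. By (2), this exceeds $t_{i+1}$. Form $T_{i+1}$ from $\lceil t_{i+1}/\ell_i\rceil$ of these paths, shortening the last if necessary. Choose one point for each of their edges.

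Let $S:=T_0\cup\dots\cup T_s$. A null vector on $S$ is determined by its values on $T_0$ and at one vertex of each path. So the space $V_0$ of null vectors has dimension at most
$$D:=t_0+\sum_{i<s}\lceil t_{i+1}/\ell_i\rceil=O\Bigl(s+\frac\rho{\log n}\sum_{j\ge1}j2^{-j}\Bigr)=O(\rho/\log n).$$

*Step 2: making the null vectors constant on a large set.* A graph with at most $n$ vertices and at least $4n$ edges has a bipartite subgraph of minimum degree at least 3. It therefore has an even cycle of length $O(\log n)$. A.a.s. $\Gamma_s$ has at least $5n$ edges. Since $D\log n=o(n)$, we can select $6D$ edge-disjoint even cycles of length $O(\log n)$ without looking at labels.

For each edge of these cycles, pick one of its labels at random and choose the corresponding point. Given $\Gamma_s$, the picked labels are independent uniform $(k-2)$-subsets of $T_s$. Reveal them one cycle at a time. Let $V_j$ consist of those $w\in V_{j-1}$ for which the alternating sum of $w(Q)$ over the labels $Q$ of the $j$-th cycle is zero.

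Call $w$ *spread* if it takes no value on more than half of $T_s$. Suppose that $V_{j-1}$ contains a spread vector $w$. Condition on all labels of the $j$-th cycle, except for one element of one label. This shows that $\Pr(w\in V_j)\le(t_s/2)/(t_s-k)\le2/3$. So the dimension drops with probability at least $1/3$. It can drop at most $D$ times, and $D\to\infty$. Hence a.a.s. $V_{6D}$ contains no spread vector.

A real vector space is not a finite union of proper subspaces. So there is one set $T\subset T_s$, with $|T|>t_s/2$, on which every member of $V_{6D}$ is constant.

Let $R_0$ consist of $S$ and the vertices of the cycles. A null vector on $R_0$ restricts to a member of $V_{6D}$, so it is constant on $T$. Each cycle adds at most one free value, so these null vectors form a space of dimension at most $7D$. Choose $Z\subset R_0$ with $|Z|\le7D$ such that a null vector vanishing on $Z$ vanishes on $R_0$.

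*Step 3: removing the remaining null vectors.* The random graph $G(n',2/n')$ a.a.s. has a component with more than $3n'/4$ vertices and diameter $O(\log n')$ (see Riordan and Wormald (2010)). Hence the graph defined by $T$ and $\mathcal B_2$ on $N\setminus T$ a.a.s. contains a rooted tree with at least $n/2$ vertices and depth $O(\log n)$. Let $Y$ be the larger of its two color classes. Lemma 2 supplies the points $x^z$.

Choose one point $x^0\subset Y$ and the points $x^z$, $z\in Z$. For each element of $Y$ in these points, take its tree path to the root, and choose a point for each edge of the path. Let $R$ be the union of $R_0$ and all chosen points. Then $|R|=O(\rho+D\log n)=O(\rho)$.

Let $w$ be a null vector on $R$. It is constant on $T$, so $w_u+w_v$ has the same value on all chosen tree edges $uv$. Thus $w$ is constant on the elements of $Y$ in the chosen subtree, and $w(x^0)=0$ shows that this constant is zero. The points $x^z$ give $w=0$ on $Z$, and so $w=0$ on $R_0$. Now $w_u+w_v=0$ on the chosen tree edges, and therefore $w=0$ on $R$.

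So $R$ contains $|R|$ linearly independent points. They give a first step that creates the block $R$, which contains $T$ and the root. The points of the tree edges, taken outward from the root, absorb the rest of the tree by anchored 2-reductions. The block then contains $Y$, and Lemma 2 applies. □

Combining Lemma 1 with Theorems 7, 8 and 9 gives the following.

**Corollary 10.** *If $n^{1+\delta}\le M\le n^{k-1-\delta}$, then a.a.s. $F$ is a facet and $r^*(F)=\Theta(\rho)$. If also $M\le(1-\delta)c_kn^{k/2}$, then a.a.s. $r(F)=\Theta(\rho)$.*

**Example 2.** For $k=3$ we have $c_3=\sqrt{2/243}=0.0907\ldots$. If $M=0.09\,n^{3/2}$, then a.a.s. every proof by reduction contains a step of size $\Omega(\sqrt n)$. If $M=0.091\,n^{3/2}$, then a.a.s. 2-reductions suffice.

## 6. Application to vertex packing

Let $G$ be the graph on $N$ in which two vertices are adjacent unless they lie in a common member of $\mathcal B$.

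**Corollary 11.** *Let $k\ge4$ and $n^{1+\delta}\le M\le n^{1+1/k^2}$. A.a.s. $G$ has stability number $k$, and* (1) *defines a facet of its vertex packing polytope for which both $r$ and $r^*$ are $\Theta(\rho)$.*

*Proof.* By Corollary 10, it suffices to show that a.a.s. the maximum vertex packings are exactly the members of $\mathcal B$.

Suppose that $Q\notin\mathcal B$ is a packing with $k$ vertices. Its pairs are covered by $h\le\binom k2$ distinct intersections $Q_1,\dots,Q_h$ of $Q$ with members of $\mathcal B$, where $2\le|Q_i|<k$. Each vertex of $Q$ lies in at least two of them, so
$$\sum(|Q_i|-1)\ge\tfrac12\sum|Q_i|\ge k .$$
Equality throughout would make every $Q_i$ a pair and put each vertex in exactly two pairs, forcing $k=3$. So the left side is at least $k+1$. The expected number of such configurations of any one shape is
$$O\Bigl(n^k\prod_iMn^{-|Q_i|}\Bigr)=O(n^{-1+h/k^2})=o(1),$$
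and the number of shapes is bounded.

A packing with $k+1$ vertices would now have all its $k$-subsets in $\mathcal B$. This has probability $O((np)^{k+1})=o(1)$. □

## 7. Application to set covering

Let the rows of a 0-1 matrix be the incidence vectors of the minimal subsets of $N$ contained in no member of $\mathcal B$. Its minimum covers are the complements of the members of $\mathcal B$. Complementing the variables turns $P$ into the set covering polytope of this matrix, and (1) into $\sum x_j\ge n-k$. It acts on patterns by an affine bijection, coordinate by coordinate, so it preserves $r(F)$ and $r^*(F)$.

Let $G^*$ be the graph on $N$ in which $u$ and $v$ are adjacent if two minimum covers differ exactly in $u$ and $v$. Sassano's sufficient condition for a facet, in the form given in Section 6 of Balas (1997), is that $G^*$ be connected. Put
$$M_0:=n^{k/2}\sqrt{\frac{\log n}{k\cdot k!}},$$
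where the logarithm is natural.

**Proposition 12.** *A.a.s. $G^*$ is connected if $M\ge(1+\delta)M_0$, and disconnected if $M\le(1-\delta)M_0$.*

*Proof.* We have $\lambda\sim(M/M_0)^2\log n$. By monotonicity we may take $\lambda=(1\pm\delta)\log n$.

An edge $uv$ is produced by any of $\binom{n-2}{k-1}$ pairs of $k$-sets. Over all $u,v$, each $k$-set lies in at most $kn$ such pairs. By (3), any $q$ prescribed edges are all absent with probability
$$\exp\bigl(-(1+O(n^{-1/3}))\,q\lambda/n\bigr).$$
With the plus sign, the probability of an empty cut is at most
$$\sum_{1\le s\le n/2}\binom ns\,n^{-(1+\delta/2)s(n-s)/n}=o(1).$$
With the minus sign, a given vertex is isolated with probability $(1+o(1))n^{\delta-1}$, and two given vertices with probability $(1+o(1))n^{2\delta-2}$. By Chebyshev's inequality, a.a.s. there is an isolated vertex. □

Together with Theorems 4 and 8, this gives the following comparison.

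**Corollary 13.** (i) *If $(1+\delta)c_kn^{k/2}\le M\le(1-\delta)M_0$, then a.a.s. Sassano's condition fails and $r(F)=2$.*

(ii) *If $(1+\delta)M_0\le M\le n^{k-1-\delta}$, then a.a.s. Sassano's condition holds and $r^*(F)=\Omega(\rho)$. In particular, anchored 2-reduction fails from every starting point.*

Balas (1997) describes the condition of his Theorem 21 as a weakening of Sassano's. This is correct if both covers may be chosen afresh at each step, since every edge of $G^*$ between two blocks then gives a 2-reduction. Part (ii) shows that it is not correct for the anchored iterative step stated there.
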